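\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\1}{\mathbf 1}

\begin{document}

\title{Deterministic tensor completion with the Schwarz lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{hypergraph expander, tensor completion, max-quasinorm, Schwarz lemma}

\begin{abstract}
We give a one-page proof of the theorem of Harris and Zhu that a tensor of
order $t$, observed along the walks of an expander graph, is approximately
recovered by max-quasinorm minimization. The mean squared error over all
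entries and the mean squared error over the observed entries are two values
of one polynomial. This polynomial is bounded on the unit disk, so the Schwarz
lemma compares the two values. The proof needs no Grothendieck inequality, no
sign tensors and no mixing lemma for sets. It also replaces the original
constant, which is exponential in $t$, by $4$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Matrix and tensor completion}

In tensor completion, an unknown tensor $T\in\bigotimes_{k=1}^t\R^n$ of order
$t\ge2$ has to be estimated from its entries on a set $E\subseteq[n]^t$.
Ghadermarzy, Plan, and Yilmaz \cite{GPY} proposed to measure the complexity of
a candidate $X$ by its \textbf{max-quasinorm}
\begin{equation}\label{eq:maxnorm}
\|X\|_{\max}=\inf\Big\{\prod_{k=1}^t\|U^{(k)}\|_{2,\infty}\ :\
X_{v_1,\dots,v_t}=\sum_{l}U^{(1)}_{v_1,l}\cdots U^{(t)}_{v_t,l}
\ \text{ for all } v_1,\dots,v_t\Big\}.
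\end{equation}
Here the $U^{(k)}$ are real matrices with any common finite number of columns,
and $\|U\|_{2,\infty}$ is the largest Euclidean length of a row of $U$. The
estimator of interest is any
\begin{equation}\label{eq:opt}
\hat T\in\arg\min\big\{\|X\|_{\max}\ :\ X_e=T_e\text{ for all }e\in E\big\}.
\end{equation}

For matrices, Heiman, Schechtman, and Shraibman \cite{HSS} showed that
\eqref{eq:opt} is accurate when $E$ is the edge set of an expander. Harris and
Zhu \cite{HZ} extended this to tensors, taking for $E$ the walks of length
$t-1$ in a $d$-regular graph whose nontrivial eigenvalues have largest absolute
value $\lambda\in(0,d)$. Their main theorem \cite[Theorem 1.3]{HZ} is the bound
\begin{equation}\label{eq:HZ}
\frac1{n^t}\|\hat T-T\|_F^2\le C_t\|T\|_{\max}^2\frac\lambda d,
\qquad C_t=2^t(2t-3)K_G^{t-1},
\end{equation}
where $K_G>1$ is the real Grothendieck constant. Harris, L\'opez, Read, and
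Zhu \cite{HLRZ} later studied a different estimator, which minimizes the atomic
norm generated by rank-one sign tensors. They obtained the analogue of
\eqref{eq:HZ} for that norm with the constant $2^t(2t-3)$.

\subsection{Expanders and mixing}

These results follow a plan from \cite{HSS}, and so does ours. The tensor of
squared errors vanishes on $E$, so it suffices to compare averages over $E$
with averages over $[n]^t$. In \cite{HZ} the comparison takes three stages.
A mixing lemma for products of $t$ vertex sets is proved by tracking the error
at each step of the walk. It is transferred to rank-one sign tensors by
splitting the set of positive entries into $2^{t-1}$ such products. It is then
transferred to the max-quasinorm by duality and a multilinear Grothendieck
inequality \cite{PG}. We know of no later proof of \eqref{eq:HZ} for
general $t$.

For matrices one can avoid sign decompositions by working with the
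factorization norm itself, as Lee and Shraibman \cite{LS} and Foucart et al.\
\cite{FNPPW} do, and we claim nothing new for the upper bound at $t=2$. For
longer walks, it is standard to write an average as an alternating product of
transition matrices and diagonal matrices; see \cite{AFWZ} and
\cite[Section 3]{HZ}. Errors of order $\lambda/d$ that do not grow with the
length of the walk are known for other classes of tests, notably from the work
of Golowich and Vadhan \cite{GV} on symmetric functions and permutation
branching programs; see also \cite{CPT,JMR}. Dividing the nontrivial part of a
transition matrix by its norm is also a known device. For example, the matrix
$M_1$ of Section~\ref{sec:mixing} is the contraction in Kachaiev's proof of
Hoeffding's inequality for Markov chains \cite{Kac}.

The step that we have not found in earlier work on this problem is to multiply
that nontrivial part by a complex parameter and apply the Schwarz lemma in the
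parameter. This treats all steps of the walk at once and replaces all three
stages above.

\subsection{Main results}

The sampling sets in the next two theorems are defined in
Section~\ref{sec:construction}.

\begin{theorem}\label{thm:main}
Let $t\ge2$, let $G$ be a $d$-regular graph on $[n]$ with $\lambda\in(0,d)$,
and let $E$ be the set of walks of length $t-1$ in $G$. For every
$T\in\bigotimes_{k=1}^t\R^n$, every solution $\hat T$ of \eqref{eq:opt}
satisfies
\[
\frac1{n^t}\|\hat T-T\|_F^2\le4\,\|T\|_{\max}^2\,\frac\lambda d .
\]
\end{theorem}

Since $C_t>4$ for all $t\ge2$, this contains \eqref{eq:HZ}. The constant $4$
cannot be lowered when $t=2$ (Remark~\ref{rem:sharp}). The only tools in the
proof are the spectral theorem, the Cauchy--Schwarz inequality and one contour
integral of a rational function.

The two other completion theorems of \cite{HZ} come out in the same way. The
first allows unequal dimensions and implies \cite[Theorem 1.5]{HZ}, which has
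a weighted sum over $k$ in place of the maximum and $2^tK_G^{t-1}$ in place
of $4$.

\begin{theorem}\label{thm:quasi}
Let $E$ be the set of walks through a chain of $(d_{2k-1},d_{2k})$-biregular
bipartite graphs with second singular values $\lambda^{(k)}$, $1\le k\le t-1$.
For every $T\in\bigotimes_{k=1}^t\R^{n_k}$, every solution of \eqref{eq:opt}
satisfies
\[
\frac1{n_1\cdots n_t}\|\hat T-T\|_F^2\le
4\,\|T\|_{\max}^2\,\max_k\frac{\lambda^{(k)}}{\sqrt{d_{2k-1}d_{2k}}}.
\]
\end{theorem}

The second concerns an arbitrary nonempty $E\subseteq[n]^t$, viewed as the edge
set of a $t$-partite hypergraph $H$. Let $\lambda_2(H)$ be the spectral norm of
the tensor with entries $\1\{e\in E\}-|E|/n^t$. The following is
\cite[Theorem 1.2]{HZ} with $4$ in place of $2^{2t}K_G^{t-1}$.

\begin{theorem}\label{thm:general}
For every $T\in\bigotimes_{k=1}^t\R^n$, every solution of \eqref{eq:opt}
satisfies
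\[
\frac1{n^t}\|\hat T-T\|_F^2\le4\,\|T\|_{\max}^2\,
\frac{n^{t/2}\lambda_2(H)}{|E|}.
\]
\end{theorem}

\subsection{Sample complexity}

If $\lambda\le c\sqrt d$, Theorem~\ref{thm:main} gives mean squared error at
most $\varepsilon$ as soon as $d\ge16c^2\|T\|_{\max}^4\varepsilon^{-2}$. The
number of samples is $nd^{t-1}$, so the exponents of $n$, $\varepsilon$ and
$\|T\|_{\max}$ are those of \cite{HZ}. The gain is that, for a given
$\|T\|_{\max}$, the required degree no longer depends on $t$.

\subsection{Organization of the paper}

Section~\ref{sec:construction} recalls the sampling sets. The whole proof of
Theorem~\ref{thm:main} consists of Theorem~\ref{thm:mixing},
Lemma~\ref{lem:product} and Section~\ref{sec:proof}. Noisy observations are
treated in Section~\ref{sec:noise}, and Section~\ref{sec:discussion} collects
remaining questions. Appendix~\ref{sec:appendix} proves
Theorems~\ref{thm:quasi} and~\ref{thm:general} and is not needed for the main
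theorem.

\subsection{Notation}

A factorization as in \eqref{eq:maxnorm} is abbreviated to
$X=U^{(1)}\circ\cdots\circ U^{(t)}$. We write $*$ for the entrywise product,
$\|\cdot\|_F$ for the Frobenius norm and $\1$ for the all-ones vector. An
unmarked norm is the Euclidean norm of a vector or the operator norm of a
matrix, both over $\C$. The spectral norm of a real tensor $Y$ is the maximum
of $|\sum Y_{v_1,\dots,v_t}x_1(v_1)\cdots x_t(v_t)|$ over real unit vectors
$x_1,\dots,x_t$.

\section{Construction of hypergraph expanders}\label{sec:construction}

We identify a $t$-partite, $t$-uniform hypergraph with its set $E$ of
hyperedges, written as $t$-tuples. The first construction below comes from
\cite{AFWZ,BH} and the second from \cite{HZ}.

\begin{definition}[regular case]\label{def:regular}
Let $G$ be a $d$-regular graph on $[n]$ whose adjacency matrix $A$ has
eigenvalues $d=\lambda_1\ge\dots\ge\lambda_n$, and put
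$\lambda=\max_{j\ge2}|\lambda_j|$. The set $E$ consists of all
$(v_1,\dots,v_t)\in[n]^t$ with $A_{v_k,v_{k+1}}=1$ for $1\le k\le t-1$. Thus
$|E|=nd^{t-1}$.
\end{definition}

\begin{definition}[quasi-regular case]\label{def:quasi}
For $1\le k\le t-1$, let $B_k\in\{0,1\}^{n_k\times n_{k+1}}$ have all row sums
equal to $d_{2k-1}\ge1$ and all column sums equal to $d_{2k}$. Let
$\lambda^{(k)}$ be its second singular value, taken to be $0$ if there is none.
The set $E$ consists of all $(v_1,\dots,v_t)$ with $(B_k)_{v_k,v_{k+1}}=1$ for
every $k$. Thus $|E|=n_1d_1d_3\cdots d_{2t-3}$.
\end{definition}

\section{Expander mixing}\label{sec:mixing}

We state the mixing inequality directly for the max-quasinorm.

\begin{theorem}\label{thm:mixing}
Let $E$ be as in Definition~\ref{def:regular}, with $\rho=\lambda/d\in(0,1)$.
Define a linear functional on $\bigotimes_{k=1}^t\R^n$ by
\[
L(X)=\frac1{n^t}\sum_{e\in[n]^t}X_e-\frac{1-\rho^2}{|E|}\sum_{e\in E}X_e .
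\]
Then $|L(X)|\le\rho\,\|X\|_{\max}$ for every $X$.
\end{theorem}

\begin{proof}
Let $P=\frac1n\1\1^\top$. For $z\in\C$ put
\[
M_z=P+\frac z\rho\Big(\frac Ad-P\Big),\qquad
p(z)=\frac1n\sum_{v_1,\dots,v_t}X_{v_1,\dots,v_t}
\prod_{k=1}^{t-1}(M_z)_{v_k,v_{k+1}}.
\]
Then $p$ is a polynomial. As $M_0=P$ and $M_\rho=A/d$, the value $p(0)$ is the
average of $X$ over $[n]^t$, and $p(\rho)$ is its average over $E$.

We first show that $|p(z)|\le\|X\|_{\max}$ for $|z|\le1$. In an orthonormal
eigenbasis of $A$ beginning with $\1/\sqrt n$, the matrix $M_z$ is diagonal
with entries $1,z\lambda_2/\lambda,\dots,z\lambda_n/\lambda$. Hence
$\|M_z\|\le1$. Take any factorization $X=U^{(1)}\circ\cdots\circ U^{(t)}$. Let
$u_{k,l}$ be column $l$ of $U^{(k)}$ and let
$D_{k,l}=\operatorname{diag}(u_{k,l})$. By the rule for multiplying matrices,
\begin{equation}\label{eq:transfer}
p(z)=\frac1n\sum_l u_{1,l}^\top\,(M_zD_{2,l})\cdots(M_zD_{t-1,l})\,M_z\,u_{t,l},
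\end{equation}
with no bracketed factors if $t=2$. We have
$\|M_zD_{k,l}\|\le\|U^{(k)}\|_{2,\infty}$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
\sum_l\|u_{1,l}\|\,\|u_{t,l}\|\le\|U^{(1)}\|_F\|U^{(t)}\|_F
\le n\,\|U^{(1)}\|_{2,\infty}\|U^{(t)}\|_{2,\infty}.
\end{equation}
So $|p(z)|\le\prod_k\|U^{(k)}\|_{2,\infty}$, and we take the infimum over
factorizations.

Now adding the residues at $0$ and $\rho$ gives
\begin{equation}\label{eq:schwarz}
L(X)=p(0)-(1-\rho^2)p(\rho)
=\frac{\rho}{2\pi i}\oint_{|z|=1}p(z)\,\frac{1-\rho z}{\rho-z}\,\frac{dz}z .
\end{equation}
On the unit circle $|1-\rho z|=|\rho-z|$. Therefore
$|L(X)|\le\rho\,\|X\|_{\max}$.
\end{proof}

\begin{remark}
If $p(\rho)=0$, then \eqref{eq:schwarz} yields
$|p(0)|\le\rho\max_{|z|=1}|p(z)|$. This is the classical Schwarz lemma with the
zero moved to $\rho$. The integral form has the advantage of covering noisy
observations too.
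\end{remark}

\section{Tensor complexity}\label{sec:complexity}

We need one property of the max-quasinorm. It is contained in
\cite[Theorem 4.5]{HZ}, and we include the proof.

\begin{lemma}\label{lem:product}
Tensors $X,Y$ of the same shape satisfy
$\|X*Y\|_{\max}\le\|X\|_{\max}\|Y\|_{\max}$.
\end{lemma}

\begin{proof}
Let $X=U^{(1)}\circ\cdots\circ U^{(t)}$ and
$Y=V^{(1)}\circ\cdots\circ V^{(t)}$. Multiplying out gives
$X*Y=W^{(1)}\circ\cdots\circ W^{(t)}$ with
$W^{(k)}_{v,(l,m)}=U^{(k)}_{v,l}V^{(k)}_{v,m}$. The length of row $v$ of
$W^{(k)}$ is the product of the lengths of row $v$ of $U^{(k)}$ and row $v$ of
$V^{(k)}$. Take the infimum over both factorizations.
\end{proof}

\section{Tensor completion}\label{sec:completion}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Since $T$ is feasible, $\|\hat T\|_{\max}\le\|T\|_{\max}$. The tensor of
squared errors is
\[
R=(\hat T-T)*(\hat T-T)=\hat T*\hat T-2\,\hat T*T+T*T .
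\]
By Lemma~\ref{lem:product}, each of the three products on the right has
max-quasinorm at most $\|T\|_{\max}^2$. Applying Theorem~\ref{thm:mixing} to
each of them, we get
\begin{equation}\label{eq:final}
L(R)\le4\rho\,\|T\|_{\max}^2 .
\end{equation}
As $R$ vanishes on $E$, the left side is $n^{-t}\|\hat T-T\|_F^2$. \qed

\begin{remark}
Because the square is expanded before any estimate is made, we never need the
quasi-triangle inequality for $\|\hat T-T\|_{\max}$, which would cost a factor
$2^{t-2}$.
\end{remark}

\begin{remark}\label{rem:sharp}
Let $t=2$ and let $G$ be the complete graph on $n\ge3$ vertices, so that
$\lambda/d=1/(n-1)$. Let $N$ be the matrix whose only nonzero entry is
$N_{1,2}=1$, and let $D=\operatorname{diag}(0,0,1,\dots,1)$. The matrices
$T=N+D$ and $\hat T=N-D$ agree on $E$. The factorization $X=X\circ I$ shows
that both have max-norm at most $1$. Every feasible matrix has an entry equal
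to $1$, and so has max-norm at least $1$. Thus $\|T\|_{\max}=1$ and $\hat T$
solves \eqref{eq:opt}. Its mean squared error is
$4(n-2)/n^2=(4-o(1))\lambda/d$.
\end{remark}

\subsection{Tensor completion with noisy observations}\label{sec:noise}

Suppose that we see numbers $Z_e$, $e\in E$, in place of the entries of $T$.
The next statement implies \cite[Corollary 5.1]{HZ}.

\begin{corollary}
Let $E$ be as in Theorem~\ref{thm:main}. Call $X$ feasible if
$|E|^{-1}\sum_{e\in E}(X_e-Z_e)^2\le\delta^2$. If $T$ is feasible and $\hat T$
is a feasible tensor of least max-quasinorm, then
\[
\frac1{n^t}\|\hat T-T\|_F^2\le4\,\|T\|_{\max}^2\,\frac\lambda d+4\delta^2 .
\]
\end{corollary}

\begin{proof}
Inequality \eqref{eq:final} used only $\|\hat T\|_{\max}\le\|T\|_{\max}$, so it
still holds. By the triangle inequality in $\R^E$, the average of $R$ over $E$
is at most $4\delta^2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

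The constant in Theorem~\ref{thm:main} is free of $t$ because a product of
contractions is a contraction, however many factors it has. The spectral gap
is converted into an error bound only once, in \eqref{eq:schwarz}.

The proof uses little about the middle factors $U^{(2)},\dots,U^{(t-1)}$: only
the size of their entries matters, and not the length of their rows. There may
therefore be room to improve the bound for $t\ge3$, where we do not claim that
it is sharp. Our argument also says nothing about the cost of solving
\eqref{eq:opt}, or about the best bound on $\|T\|_{\max}$ in terms of the rank.
Both questions are raised in \cite{HZ}.

\begin{thebibliography}{99}

\bibitem{AFWZ}
N.~Alon, U.~Feige, A.~Wigderson, and D.~Zuckerman.
Derandomized graph products.
\emph{Comput. Complexity}, 5:60--75, 1995.

\bibitem{BH}
Y.~Bilu and S.~Hoory.
On codes from hypergraphs.
\emph{European J. Combin.}, 25:339--354, 2004.

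\bibitem{CPT}
G.~Cohen, N.~Peri, and A.~Ta-Shma.
Expander random walks: a Fourier-analytic approach.
In \emph{Proc. STOC}, 2021.

\bibitem{FNPPW}
S.~Foucart, D.~Needell, R.~Pathak, Y.~Plan, and M.~Wootters.
Weighted matrix completion from non-random, non-uniform sampling patterns.
arXiv:1910.13986, 2019.

\bibitem{GPY}
N.~Ghadermarzy, Y.~Plan, and \"O.~Yilmaz.
Near-optimal sample complexity for convex tensor completion.
\emph{Inf. Inference}, 8:577--619, 2019.

\bibitem{GV}
L.~Golowich and S.~Vadhan.
Pseudorandomness of expander random walks for symmetric functions and
permutation branching programs.
In \emph{Proc. CCC}, LIPIcs 234, pages 27:1--27:13, 2022.

\bibitem{HLRZ}
K.~D.~Harris, O.~L\'opez, A.~Read, and Y.~Zhu.
Spectral gap-based deterministic tensor completion.
arXiv:2306.06262, 2023.

\bibitem{HZ}
K.~D.~Harris and Y.~Zhu.
Deterministic tensor completion with hypergraph expanders.
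\emph{SIAM J. Math. Data Sci.}, 3(4):1117--1140, 2021.
Results are numbered as in arXiv:1910.10692.

\bibitem{HSS}
E.~Heiman, G.~Schechtman, and A.~Shraibman.
Deterministic algorithms for matrix completion.
\emph{Random Structures Algorithms}, 45:306--317, 2014.

\bibitem{JMR}
F.~G.~Jeronimo, T.~Mittal, and S.~Roy.
Pseudorandomness of expander walks via Fourier analysis on groups.
arXiv:2507.14445, 2025.

\bibitem{Kac}
O.~Kachaiev.
A short operator proof of Hoeffding inequalities for Markov chains.
arXiv:2609.23098, 2026.

\bibitem{LS}
T.~Lee and A.~Shraibman.
Matrix completion from any given set of observations.
In \emph{Advances in Neural Information Processing Systems},
pages 1781--1787, 2013.

\bibitem{PG}
D.~P\'erez-Garc\'ia.
The trace class is a $Q$-algebra.
\emph{Ann. Acad. Sci. Fenn. Math.}, 31:287--295, 2006.

\end{thebibliography}

\appendix

\section{Supplemental proofs}\label{sec:appendix}

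Section~\ref{sec:proof} uses three facts about $L$: it is linear, it satisfies
$|L(X)|\le\rho\|X\|_{\max}$, and $L(X)$ is the average of all entries of $X$
when $X$ vanishes on $E$. For each of the remaining theorems it is enough to
supply such a functional with the right $\rho$.

\subsection{Proof of Theorem \ref{thm:quasi}}

The largest singular value of $B_k$ is $\sqrt{d_{2k-1}d_{2k}}$, with constant
singular vectors. Put
$\rho=\max_k\lambda^{(k)}/\sqrt{d_{2k-1}d_{2k}}\in[0,1]$. If $\rho=0$, every
$B_k$ is an all-ones matrix and every entry of $T$ is observed. So assume
$\rho>0$.

Let $P_k$ be the $n_k\times n_{k+1}$ matrix with all entries $1/n_{k+1}$. Its
norm is $s_k=\sqrt{n_k/n_{k+1}}=\sqrt{d_{2k}/d_{2k-1}}$. The matrix
$Q_k=B_k/d_{2k-1}-P_k$ has zero row and column sums, and
$\|Q_k\|=\lambda^{(k)}/d_{2k-1}\le\rho s_k$. Hence
$M_z^{(k)}=P_k+(z/\rho)Q_k$ is block diagonal with respect to the constant
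vectors and their orthogonal complements, and $\|M^{(k)}_z\|\le s_k$ for
$|z|\le1$. Define
\[
p(z)=\frac1{n_1}\sum_{v_1,\dots,v_t}X_{v_1,\dots,v_t}
\prod_{k=1}^{t-1}(M^{(k)}_z)_{v_k,v_{k+1}}.
\]
Again $p(0)$ is the average of all entries of $X$, and $p(\rho)$ is the average
over $E$. Expand $p$ as in \eqref{eq:transfer} and use \eqref{eq:CS}, where $n$
becomes $\sqrt{n_1n_t}$. For $|z|\le1$ this gives
\[
|p(z)|\le\frac{s_1\cdots s_{t-1}\sqrt{n_1n_t}}{n_1}\,\|X\|_{\max}
=\|X\|_{\max}.
\]
So $L(X)=p(0)-(1-\rho^2)p(\rho)$ satisfies $|L(X)|\le\rho\|X\|_{\max}$. This
follows from \eqref{eq:schwarz} if $\rho<1$, and from the last display at $z=0$
if $\rho=1$. \qed

\subsection{Proof of Theorem \ref{thm:general}}

Take
\[
L(X)=\frac1{n^t}\sum_{e\in[n]^t}X_e-\frac1{|E|}\sum_{e\in E}X_e
=-\frac1{|E|}\sum_{e\in[n]^t}\Big(\1\{e\in E\}-\frac{|E|}{n^t}\Big)X_e .
\]
Let $X=U^{(1)}\circ\cdots\circ U^{(t)}$, with columns $u_{k,l}$ as before.
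Applying the definition of $\lambda_2(H)$ to each rank-one term gives
\[
|L(X)|\le\frac{\lambda_2(H)}{|E|}\sum_l\prod_{k=1}^t\|u_{k,l}\|
\le\frac{n^{t/2}\lambda_2(H)}{|E|}\prod_{k=1}^t\|U^{(k)}\|_{2,\infty}.
\]
The second inequality uses $\|u_{k,l}\|\le\sqrt n\,\|U^{(k)}\|_{2,\infty}$ for
$1<k<t$, together with \eqref{eq:CS}. We may therefore take
$\rho=n^{t/2}\lambda_2(H)/|E|$. \qed

\end{document}
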